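# The Average Number of Pivot-Steps of the Slowest Simplex-Variant – Matching Asymptotic Bounds for a Family of Rotation-Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs

$$\text{maximize } v^Tx \text{ subject to } a_1^Tx\le 1,\dots,a_m^Tx\le 1$$

whose data are independent, with density proportional to $(1-\|a\|^2)^z$ on the unit ball of $\mathbb R^n$. The parameter $z>-1$ is fixed. For these distributions Borgwardt and Huhn bounded the average number of pivot steps from below, for all variants of the Simplex-Algorithm at once.

We give the corresponding upper bound. For $n\ge3$ and all sufficiently large $m$, every variant satisfies

$$E_{m,n}[s^{var}]\le \exp(C\sqrt n\,\log^2 n)\; m^{\frac1{n+1+2z}},$$

however its starting vertex is chosen. Conversely, for large $n$ and all sufficiently large $m$ there is a variant with

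$$E_{m,n}[s^{var}]\ge \exp(c\sqrt n)\; m^{\frac1{n+1+2z}}$$

whenever the starting vertex is chosen independently of $v$. This variant inspects the whole polyhedron and is not one of the classical rules. So for $m\to\infty$ the dimension factor of the slowest variant is $\exp(n^{1/2+o(1)})$.

**Keywords:** Linear Programming, Average-Case Complexity, Monotone Paths, Stochastic Geometry

**AMS-Classification:** 90C05, 68Q25, 60D05

## 1 The Question and its Background

### 1.1 Notation

We deal with the programs

$$\text{maximize } v^Tx \text{ on } X:=\{x\in\mathbb R^n \mid a_1^Tx\le1,\dots,a_m^Tx\le 1\}. \tag{1}$$

The vectors $a_1,\dots,a_m,v$ are independent and follow the *$z$-distribution*, whose density is proportional to $(1-\|a\|^2)^z$ on the unit ball. For $z=0$ this is the uniform distribution on the ball. These are the members of the Rotation-Symmetry-Model treated in [7]. Almost surely (1) is nondegenerate. We abbreviate

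$$d:=n-1,\qquad D:=n+1+2z,\qquad M:=m^{1/D}.$$

A *monotone path* is a sequence of adjacent vertices of $X$ along which $v^Tx$ increases. Phase I supplies a vertex $x_0$, and Phase II follows a monotone path from $x_0$. A *variant* is any rule, deterministic or random, for choosing the next vertex. Its number of steps in Phase II is $s^{var}$.

The *slowest variant* follows a longest monotone path from $x_0$, and we write $s^{\max}$ for its number of steps. The greatest length of any monotone path is the *height* $H$ (compare [3]). Thus $s^{var}\le s^{\max}\le H$.

The positive constants $c,C$ and those hidden in $O(\cdot)$ depend only on $z$. In the proofs, $o(1)$ refers to $m\to\infty$ with $n$ and $z$ fixed. Logarithms are binary.

### 1.2 Complexity of general variants

For the Shadow-Vertex-Algorithm, Borgwardt [5, 6] proved the average bound $const.\,n^2m^{1/(n-1)}$ for all rotation-symmetric distributions. The polynomial smoothed bounds, from Spielman and Teng [14] to Bach and Huiberts [2], also concern this rule.

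Borgwardt and Huhn [7] asked how representative such results are for other variants. They proved a lower bound for every variant, in which the exponent of $m$ comes arbitrarily close to $1/D$. For the uniform distribution on the sphere and exponentially large $m$, Bonnet, Dadush, Grupel, Huiberts and Livshyts [4] showed that the diameter of $X$ is at least of order $n\,m^{1/(n-1)}$.

These results limit how much *faster* another variant can be. They do not say how much *slower* it can be. We know of no published average upper bound in general dimension for the Dantzig Rule, Steepest Ascent, Greatest Improvement, Random Choice or Bland's Rule that comes near the lower bound. The closest result is that of Devillers and Hemsley [9]. They showed that every visibility walk in a random planar Delaunay triangulation with $m$ points has length $O(\sqrt m)$, which is an analogue of the case $n=3$.

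We prove that for $m\ge m_0(n,z)$

$$E_{m,n}[H]\le \exp(C\sqrt n\log^2n)\,M\qquad(n\ge3), \tag{2}$$

and that, if Phase I works independently of $v$,

$$E_{m,n}[s^{\max}]\ge \exp(c\sqrt n)\,M\qquad(n\ge n_0(z)). \tag{3}$$

So all variants have the same growth in $m$. A polynomial dependence on $n$, however, is not a consequence of the stochastic model.

The exponent $1/2$ arises as follows. Klee–Minty cubes [13] of dimension $j$ occur as faces of $X$ with a frequency of roughly $\exp(-Cj^3)$ or more. In $n-1$ dimensions, a detour of length about $\exp(Cj^3/n)$ suffices to reach one, and the cube then contributes $2^j$ steps. The best choice of $j$ has order $\sqrt n$.

To prove (2) we must show that no other rare configuration is more profitable. Essentially, a local delay of $T$ steps must have probability below $T^{-Cn}$ once $\log T$ exceeds the order $\sqrt n\log^2n$. Section 3 proves this by extracting $Cn$ independent near-coincidences from any such delay. Section 4 derives (2) and (3).

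Deducing many independent coincidences from a slowly improving sequence is an idea from the smoothed analysis of local search [1, 10]. Our passage from local to global estimates uses percolation arguments of the kind found in [4, 8, 9].

## 2 Geometrical Preparations

### 2.1 A chart for the polyhedron

By rotation-symmetry we may take $v$ to be the $n$-th unit vector. We also let the number of constraints be Poisson distributed with mean $m$. Returning to exactly $m$ constraints multiplies probabilities by at most $3\sqrt m$.

The *upper part* of a monotone path consists of its vertices with $x^n\ge0$. The remaining part becomes an upper part after reflection and reversal. So it suffices to study upper parts.

Let $\bar a,\bar x$ denote the first $d$ coordinates. For $x^n>-1$ put

$$\xi=\frac{M\bar a}{1+a^n},\quad \tau=\frac{M^2(1-\|a\|^2)}{(1+a^n)^2},\qquad p=\frac{M\bar x}{1+x^n},\quad t=M^2\,\frac{1-x^n}{1+x^n}.$$

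The map $x\mapsto(p,t)$ is projective, and the objective is now to minimize $t$. The constraint $a^Tx\le1$ becomes

$$2\xi^Tp-t\le\|\xi\|^2+\tau,\quad\text{that is,}\quad \|\xi-p\|^2+\tau\ge\varrho^2:=\|p\|^2-t. \tag{4}$$

We call $p$ the *centre* and $\varrho$ the *radius* of the point. The point is feasible exactly when the *cap*

$$U(p,\varrho):=\{(\xi,\tau)\mid \tau>0,\ \|\xi-p\|^2+\tau<\varrho^2\}$$

contains no data point. Tight constraints lie on the boundary of the cap.

The points $(\xi_i,\tau_i)$ form a Poisson process with intensity proportional to

$$\tau^z\big(1+(\|\xi\|^2+\tau)/M^2\big)^{-D}.$$

The last factor is constant up to $1+o(1)$ on each of the windows used below. A coordinate of $a$ has density $c_D(1-h^2)^{(D-2)/2}$ with $c_D$ of order $\sqrt D$, see [7]. Hence for $\|p\|\le3M$ and $\varrho\le\sqrt M$ the expected number of points in $U(p,\varrho)$ is

$$(1+o(1))\,(\chi(p)\varrho)^D, \tag{5}$$

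where $\chi(p)$ lies between two positive absolute constants.

### 2.2 Multipliers and slacks

Consider any nondegenerate program $\max\{v^Tx\mid Ax\le b\}$. A basis is a set $\Delta$ of $n$ rows, with basic solution $x_\Delta$. The *distance* of two bases is $|\Delta\setminus\Delta'|$. We use four vectors indexed by the rows:

- the multipliers $y(\Delta)$, which satisfy $A^Ty=v$ and vanish outside $\Delta$;
- the slacks $g(\Delta)=b-Ax_\Delta$, which vanish on $\Delta$;
- for $j\in\Delta$, the vector $u(\Delta,j)$ in the image of $A$ which is $1$ at $j$ and vanishes on $\Delta\setminus\{j\}$;
- for $k\notin\Delta$, the vector $w(\Delta,k)$ in the kernel of $A^T$ which is $1$ at $k$ and vanishes outside $\Delta\cup\{k\}$.

From $v^Tx_\Delta=y(\Delta)^Tb$ we get

$$v^Tx_\Delta-v^Tx_{\Delta'}=\sum_{i\in\Delta\setminus\Delta'}y_i(\Delta)\,g_i(\Delta'). \tag{6}$$

Let the data move in a direction $(\dot A,\dot b)$, and write $u(\Delta,j)=A\delta$. Differentiating the defining equations gives

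$$\dot y_j=-y^T\dot A\,\delta,\qquad \dot g_k=w(\Delta,k)^T(\dot b-\dot Ax_\Delta). \tag{7}$$

A step $e$ leads from $\Delta$ to $(\Delta\setminus\{j\})\cup\{k\}$. Its gain in the objective is $\gamma_e=y_jg_k/u_k(\Delta,j)$. We look at a step from two *sides*.

| | $S_e$ | $j_e$ | $\eta_e$ | $u_e$ | $f_e$ | direction $(i,l)$ |
|---|---|---|---|---|---|---|
| multiplier side | $\Delta$ | $j$ | $y(\Delta)$ | $u(\Delta,j)$ | $y_j$ | add row $l$ to row $i$ |
| slack side | complement of $\Delta$ | $k$ | $g(\Delta)$ | $w(\Delta,k)$ | $g_k$ | add row $i$ to row $l$ |

Here rows include their right-hand sides. On both sides $\eta_e$ vanishes outside $S_e$, and $u_e$ vanishes on $S_e\setminus\{j_e\}$. By (7), the derivative in direction $(i,l)$ is

$$\dot f_e=\pm\,\eta_{e,i}\,u_{e,l}. \tag{8}$$

### 2.3 Three auxiliary facts

We write $\sigma_k$ for the $k$-th largest singular value. The first lemma is the maximal-volume principle [11].

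**Lemma 1.** *Let $V$ be a matrix with $L$ columns.*

*(a) Some $k$ columns of $V$ form a matrix with $\sigma_k\ge\sigma_k(V)/L$.*

*(b) If $\sigma_k(V)<\varepsilon$, then $V$ has a nonsingular submatrix of order less than $k$ (possibly $0$) whose Schur complement has entries of modulus at most $k\varepsilon$.*

*Proof.* (a) Project onto the first $k$ left singular vectors, and take $k$ columns with determinant of largest modulus. By Cramer's rule they represent every projected column with coefficients in $[-1,1]$. The coefficient matrix has norm at most $L$.

(b) Take a submatrix of order $\min(k-1,\operatorname{rank}V)$ with determinant of largest modulus. Suppose an entry $\phi$ of its Schur complement is nonzero. The corresponding bordered matrix $B$ has order $k$, and the largest entry of $B^{-1}$ has modulus $1/|\phi|$. Hence $1/\varepsilon<\|B^{-1}\|\le k/|\phi|$. ∎

**Lemma 2.** *Let a monotone path of $L$ steps lead from $\Delta$ to a basis $\Delta'$ at distance $2k$, and put $J=\Delta'\setminus\Delta$. Give each step a positive weight $\omega_e$ on each side, namely $\alpha_e$ on the multiplier side and $\beta_e$ on the slack side. Assume $\gamma_e\le\Gamma^{-2}\alpha_e\beta_e$ for all steps.*

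*Then on one side there are $k$ steps whose vectors $\omega_eu_e/f_e$, restricted to $J$, form a matrix with $\sigma_k\ge\Gamma/L$.*

*Proof.* Let $\Pi_\Delta$ be the linear map $b\mapsto Ax_\Delta$. A step with leaving row $j$ and entering row $l$ changes it by

$$\frac{u\,w^T}{u_l}=\gamma_e\,\frac{u}{y_j}\Big(\frac{w}{g_l}\Big)^T,\qquad u=u(\Delta,j),\ w=w(\Delta,l).$$

The $J\times J$ block of $\Pi_{\Delta'}$ is the identity, and that of $\Pi_\Delta$ is zero. Summing over the steps gives $I_{2k}=UEW^T$. Here $U,W$ are the matrices of weighted vectors on the two sides, and $E$ is diagonal with $\|E\|\le\Gamma^{-2}$. Therefore

$$1=\sigma_{2k-1}(I_{2k})\le\Gamma^{-2}\sigma_k(U)\sigma_k(W).$$

Apply Lemma 1(a) to the matrix with the larger $\sigma_k$. ∎

**Lemma 3.** *Let $\mathcal F$ have at least two members. Suppose each of $L$ labels marks two disjoint subsets of $\mathcal F$, a plus part and a minus part. Suppose any two members lie in opposite parts for some label. Then for some label both parts have at least $|\mathcal F|/(4L)$ members.*

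*Proof.* The products of the sizes of the two parts sum to at least $\binom{|\mathcal F|}2\ge|\mathcal F|^2/4$, and neither part is larger than $\mathcal F$. ∎

## 3 Monotone Paths inside a Window

Let $r$ be the least power of two with $r^2\ge C_0n$. The constant $C_0=C_0(z)$ will be taken large, and no other constant in this section depends on it. A *level* is a power of two $\lambda$ with $r^5\le\lambda\le M^{1/10}$. Put

$$K:=\lambda^{r\log r},\qquad G:=K^7.$$

For large $C_0$, each quantity $\lambda^{O(r)}$ is smaller than any prescribed positive power of $K$.

### 3.1 Regular samples

Fix $o\in\mathbb R^d$ with $\|o\|\le2M$. Translate $\xi$ and $p$ by $-o$, keeping the radii, and again write $t=\|p\|^2-\varrho^2$. In this section $x$ denotes the pair $(p,t)$. The objective to be maximized is then

$$const.+\sqrt{1+4\|o\|^2}\;v^Tx \tag{9}$$

with a fixed unit vector, which we again call $v$.

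The *window* is the box $\{\|\xi\|_\infty\le3\lambda,\ \tau\le\lambda^2\}$. Each data point in it receives an independent mark $\mu_i$, uniform on $[1,2]$, and defines the row

$$(a_i,b_i):=\mu_i\,(2\xi_i,\,-1,\,\|\xi_i\|^2+\tau_i).$$

The marks do not affect the polyhedron. Every row has norm at most $\lambda^3$. The map $(\xi_i,\tau_i,\mu_i)\mapsto(a_i,b_i)$ is invertible, and its inverse has derivative of norm $\lambda^{O(1)}$. We apply Section 2.2 to these rows.

Put $\bar\varrho:=\lambda^{1/D}/\chi(o)$, so that $c\le\bar\varrho\le C\sqrt\lambda$. A point is *shallow* if $\|p\|\le2\lambda$ and $0\le\varrho^2\le\bar\varrho^2$. A basis is shallow if its basic solution is. A *large cap* is a set $U(p,(1+1/D)\bar\varrho)$ with $\|p\|\le2\lambda$.

The sample in the window is *regular* if the following four conditions hold.

- **(R0)** Each cap $U(p,\bar\varrho)$ with $\|p\|\le2\lambda$ contains a data point.
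- **(R1)** Each large cap contains at most $\lambda^2$ data points.
- **(R2)** If $\Delta$ lies in a large cap and $n>r+1$, then $\sigma_{n-r-1}(A_\Delta)\ge1/K$.
- **(R3)** If $\Delta$ lies in a large cap, then the following are at least $\exp(-\lambda^2)$ in modulus: $\det A_\Delta$, the determinants obtained by replacing one row by $v$, and the slacks $g_k(\Delta)$ of the other points in that cap.

Regularity has three consequences.

First, by (R0), each point of an edge with $\|p\|\le2\lambda$ is shallow. Its tight rows belong to the window and satisfy $\|\xi_i-p\|\le\bar\varrho$.

Second, by (R3), the basic multipliers and nonbasic slacks of a shallow basis have moduli between $\exp(-\lambda^3)$ and $\exp(\lambda^3)$. So rounding such numbers, or their quotients, to powers of two leaves only $\lambda^{O(1)}$ possibilities.

Third, (R1) gives:

> **(F)** For any ball of radius $\lambda^{-6}$, at most $\lambda^2$ rows have slack of modulus at most $2\lambda^{-2}$ at some shallow point of that ball.

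Indeed, all these rows lie in one large cap.

We shall condition on the *cells* that contain the points $(\xi_i,\tau_i,\mu_i)$ in a grid of mesh $\varepsilon$. Given the cells, the points are independent. Given also all other coordinates, any $N$ coordinates have a density at most $2^N$ times a product density. Each factor of the product is uniform, or proportional to $\tau^z$, on an interval of length $\varepsilon$. Since $z>-1$, Hölder's inequality gives a constant $\theta=\theta(z)>0$ such that these coordinates fall into a set of Lebesgue measure $V$ with probability at most

$$\big(C^NV/\varepsilon^N\big)^\theta. \tag{10}$$

**Lemma 4.** *Conditions (R0) and (R1) fail with probability at most $\lambda^{O(n)}\exp(-c\lambda)$. The sample is regular with probability at least $1-K^{-cr^2}$.*

*Proof.* Take a net of $\lambda^{O(n)}$ centres with mesh $\bar\varrho/D$. Around each centre, the cap of radius $(1-1/D)\bar\varrho$ has expected count at least $\lambda/5$. The union of the cells of mesh $\lambda^{-6}$ meeting the cap of radius $(1+2/D)\bar\varrho$ has expected count $O(\lambda)$.

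Poisson tail bounds give the first claim, even with the bound $\lambda^2$ for each of these unions. Condition on such cells. Only $\lambda^{O(n)}$ sets then have to be checked in (R2) and (R3).

Suppose (R2) fails. By Lemma 1(b), one of at most $4^n$ submatrices has a Schur complement with entries at most $n/K$. That complement contains an $r\times r$ block outside the last column. Given the other coordinates, each entry of the block is $2\mu_i\xi_i^l$ plus a known number. By (10), the total probability is at most $\lambda^{O(r^2)}K^{-\theta r^2}$.

For (R3), let $\nu=(\bar\nu,\nu^n)$ be a unit vector. If $\|\bar\nu\|\le\lambda^{-3}$, then $|\nu^Ta_i|\ge1/2$. Otherwise (10) shows that $|\nu^Ta_i|<\exp(-\lambda)$ has probability at most $\lambda^{O(1)}\exp(-\theta\lambda)$. Apply this to the successive distances of the rows from the span of their predecessors, taking $v$ first when it occurs. Their product is the modulus of the determinant.

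Finally, $g_k(\Delta)$ is $\mu_k\tau_k$ plus a number that does not depend on $\tau_k$, so (10) applies again. Since $\lambda\ge r^5$, the sum of all these probabilities is at most $K^{-cr^2}$. ∎

### 3.2 Counting bases and testing for coincidences

From now on we condition on the cells of mesh $K^{-2}$. We may assume that they are the cells of at least one regular sample.

**Lemma 5.** *There is a family of "admissible" bases, depending only on the cells, which contains every shallow basis. It has $\lambda^{O(n)}$ members, and for $R\ge r$ at most $\lambda^{O(R)}$ of them lie within distance $R$ of a given member.*

*Likewise, the cells leave only $\lambda^{O(n+r)}$ possibilities for a shallow basis together with $r$ rows whose slacks have modulus at most $\lambda^{-2}$.*

*Proof.* Fix a regular sample $(A^*,b^*)$ with the given cells. Call $\Delta$ admissible if some shallow point $x$ satisfies $|b_i^*-a_i^{*T}x|\le K^{-3/2}$ for all $i\in\Delta$.

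Moving the data inside their cells changes slacks at shallow points by at most $\lambda^{O(1)}K^{-2}$. So every shallow basis is admissible. The shallow points are covered by $\lambda^{O(n)}$ balls of radius $\lambda^{-6}$, and (F) gives the two global counts.

Let $\Delta,\Delta'$ be admissible at distance at most $R$, with points $x,x'$. Given $\Delta$, there are $\lambda^{O(R)}$ choices for $\Delta\cap\Delta'$, and

$$\|A^*_{\Delta\cap\Delta'}(x-x')\|\le2\sqrt n\,K^{-3/2}.$$

By (R2) and interlacing, this matrix has at least $n-R-r-1$ singular values of size at least $1/K$. So $x'$ lies within $\lambda^{-7}$ of a fixed affine space of dimension at most $R+r+1$. This leaves $\lambda^{O(R)}$ balls of radius $\lambda^{-6}$ for $x'$. By (F), each ball leaves $\lambda^{O(R)}$ choices for $\Delta'\setminus\Delta$. ∎

A *test of length $N$* is a list $F_1,\dots,F_N$ of rational functions of degree $\lambda^{O(1)}$ in the coordinates of $\lambda^{O(1)}$ data points. It *fires* if both of the following hold:

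- $|F_k|\le1$ for all $k$;
- along some $N$ directions $(\dot A,\dot b)$ of norm at most $K$, its Jacobian determinant has modulus at least $K^{6N}$.

The directions may depend on the sample.

**Lemma 6.** *Consider a list, depending only on the cells, of $\lambda^{O(rN)}$ tests of length $N$. The probability that one of them fires is at most $K^{-\theta N}$.*

*Proof.* If a test fires, the Cauchy–Binet formula gives $N$ of the coordinates $\xi_i^l,\tau_i,\mu_i$ whose Jacobian determinant is at least $K^{5N}\lambda^{-O(N)}$ in modulus. There are $\lambda^{O(N)}$ choices for these coordinates.

Fix all other coordinates. By Bézout's theorem each point of $[-1,1]^N$ has at most $\lambda^{O(N)}$ regular preimages. By the area formula, the event therefore has Lebesgue measure at most $\lambda^{O(N)}K^{-5N}$. By (10) its probability is at most $\lambda^{O(N)}K^{-3\theta N}$. Now sum over the list. ∎

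Usually the $F_k$ are multipliers or slacks, divided by powers of two so that $1/2\le|F_k|\le1$. Such a test fires if the determinant of the *relative* derivatives $\dot F_k/F_k$ is at least $G^N$ in modulus.

Whenever we construct a firing test below, we count its possible descriptions by Lemma 5. The corresponding list consists of all tests with such a description. In Sections 3.3 and 3.4 all tests have $r^2/2\le N\le2r^2$, and all lists have size $\lambda^{O(r^3)}$. There we assume that the sample is regular, that none of these tests fires, and that $n\ge2r+2$.

### 3.3 Long steps

For a shallow vertex $\Delta$, let $\alpha(\Delta)$ be the $r$-th smallest of the numbers $|y_i|$, $i\in\Delta$. Let $\beta(\Delta)$ be the minimum of $\lambda^{-2}$ and the $r$-th smallest nonbasic slack, if there is one. A step $e$ starting at $\Delta$ gets the weights $\alpha_e=\alpha(\Delta)$ and $\beta_e=\beta(\Delta)$. It is *long* if

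$$\gamma_e>G^{-6}\alpha_e\beta_e.$$

**Lemma 7.** *A monotone path contains at most $K^{O(1)}$ long steps.*

*Proof.* Sort their starting bases into $\lambda^{O(1)}$ classes on which $\alpha\le\alpha(\Delta)<2\alpha$ and $\beta\le\beta(\Delta)<2\beta$. We first divide each class into $\lambda^{O(r)}$ subclasses in which

$$g_i(\Delta')\le G^3\beta\quad\text{for all members }\Delta,\Delta'\text{ and all }i\in\Delta. \tag{11}$$

If $\beta>G^{-2}$, no division is needed, because all slacks are $\lambda^{O(1)}$.

Let $\beta\le G^{-2}$. Select members $\Delta_1,\Delta_2,\dots$ greedily, so that $(x_{\Delta_q},1)$ has distance at least $2G\beta$ from the linear span of its predecessors. Let $\nu_q$ be the unit vector perpendicular to that span which realizes this distance.

Suppose $r$ members can be selected. Test the $r$ smallest nonbasic slacks of each. For each such row $k$ of $\Delta_q$, move $(-a_k,b_k)$ in direction $\nu_q$. By (7) this changes no slack of an earlier member. Among the tested slacks of $\Delta_q$ it changes only $g_k$, at relative rate at least $G$. The Jacobian is block triangular, so the test fires. It has $\lambda^{O(r(n+r))}$ possible descriptions, so this case is excluded.

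Hence all points $(x_\Delta,1)$ lie within $2G\beta\le\lambda^{-7}$ of a subspace of dimension less than $r$. Sort the members into $\lambda^{O(r)}$ balls of radius $\lambda^{-6}$. By (F), at most $\lambda^2$ rows are tight at members in one ball.

Let $\tilde x$ be the projection of $(x_\Delta,1)$ onto the subspace. For each of these rows record whether

$$|(-a_i,b_i)^T\tilde x|\le2\lambda^3G\beta.$$

An arrangement of $2\lambda^2$ hyperplanes in dimension less than $r$ has $\lambda^{O(r)}$ faces, which bounds the number of different records. The inequality holds whenever $i\in\Delta$, and it implies $g_i(\Delta)\le4\lambda^3G\beta$. So members with the same record satisfy (11).

Now keep every $G^{12}$-th member of a subclass, in the order of the path. The objective values of kept members differ by at least $G^6\alpha\beta$. By (6) and (11), for every ordered pair of them there is a row $i\in\Delta\setminus\Delta'$ with $|y_i(\Delta)|\ge2G\alpha$.

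Choose a kept member $\Delta_1$. One such row $i_1\in\Delta_1$ serves for a fraction $1/n$ of the others. Repeat the choice among those members. If at least $(2n)^r$ members were kept, we obtain $\Delta_1,\dots,\Delta_r$ with

$$|y_{i_q}(\Delta_q)|\ge2G\alpha,\qquad i_q\notin\Delta_{q'}\ \text{ for }q'>q.$$

Test the $r$ smallest multipliers of each $\Delta_q$. Use the directions $(i_q,l)$, where $l$ runs through the rows of these multipliers. By (7) the relative Jacobian is block triangular. Its diagonal blocks are diagonal matrices with entries of modulus at least $G$. So this test fires, and it has $\lambda^{O(r(n+r))}$ possible descriptions.

Thus each subclass has at most $(2n)^rG^{12}$ members. ∎

### 3.4 Flat epochs

An *epoch* is a piece of a monotone path, with shallow bases only, which ends when its distance from its starting basis first reaches $2r$. By Lemma 5 it has at most $\lambda^{O(r)}\le K$ steps. It is *flat* if it contains no long step.

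For a flat epoch, Lemma 2 with $\Gamma=G^3$ supplies a side, a set $J$ of $2r$ rows, and $r$ steps. For these steps, round $\omega_e/|f_e|$ down to a power of two $c_e$ and put $\hat u_e:=c_eu_e$. The restrictions of the $\hat u_e$ to $J$ have $\sigma_r\ge G^3/(2K)\ge(GK)^2$. So there are vectors $\psi_e$ supported on $J$ with

$$\psi_e^T\hat u_{e'}=\delta_{ee'},\qquad\|\psi_e\|\le(GK)^{-2}. \tag{12}$$

The next lemma shows that this independence is also visible in other rows.

**Lemma 8.** *Let $h\in\{2,4,8,\dots,r\}$. Among the $r$ steps there is a "group" of $h$ steps with the following property. Let $Q$ be any set of $2r$ rows which is contained in a shallow basis and is disjoint from $S_e$ for every $e$ in the group. Then the matrix $(\hat u_{e,l})$, with $e$ in the group and $l\in Q$, has a square submatrix of order $h/2$ whose singular values are all at least $G$.*

*Proof.* Partition the steps into $r/h$ sets of size $h$, and suppose each set has a violating $Q$. Apply Lemma 1(a) to columns and rows. It shows that each of the $r/h$ matrices has $\sigma_{h/2}<2rhG$. By Lemma 1(b), each has a Schur complement with at least $rh/2$ entries, all of modulus at most $GK$.

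These entries, divided by $GK$, form a test. It is described by the steps, the numbers $c_e$, the sets $Q$ and the pivot blocks. There are $\lambda^{O(r^3)}$ possibilities.

Consider a position $(e,l)$ in one of the Schur complements.

- On the multiplier side take $\dot a_l=A^T\psi_e$.
- On the slack side take $\dot A=-\psi_ea_l^T$.

Differentiate the equations defining $u$ or $w$, and use (12) and $l\notin S_e$. In both cases $\hat u_{e,l}$ changes at rate $1$, and no other entry of any of the $r$ vectors changes. So exactly one entry of the Schur complements changes.

Multiplied by $(GK)^2$, these directions have norm $\lambda^{O(1)}$. They give a diagonal Jacobian with entries $GK$. The test fires, which is excluded. ∎

**Lemma 9.** *Let $h\in\{2,4,\dots,r\}$. Consider a family of flat epochs whose starting bases lie within distance $16rh$ of one shallow basis and have mutual distances greater than $8rh$. This family has at most $\lambda^{O(r)}$ members.*

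*Proof.* Losing a factor $2$, we assume that all members have the same side. Fix a group for each member $W$. We use three sets of rows.

- The *core* of $W$ consists of the rows tight at both ends of every step of the group. It omits at most $2rh$ rows of the starting basis.
- The *hull* of $W$ consists of the rows tight at some end of some step of the group. It has at most $2rh$ rows outside the starting basis.
- A row $i$ is *weak* for $W$ if $i\in S_e$ and $|\eta_{e,i}|<\omega_e$ for some $e$ in the group. Fewer than $rh$ rows are weak.

We shall test the numbers $f_e$ for $h/2$ steps from each of $2r^2/h$ members. Each member has $\lambda^{O(rh)}$ possible starting bases, and each step has $\lambda^{O(r)}$ possibilities. So there are $\lambda^{O(r^3)}$ such tests, all of length $r^2$.

*Step 1: restricting the rows.* Select members greedily, each with at least $2rh$ core rows outside the hulls of its predecessors. Call these rows new. Suppose $2r^2/h$ members can be selected.

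On the multiplier side, take for each member a new row $i$ which is not weak. For $h/2$ steps $e$ of its group, use $\dot a_i=(GK)^2A^T\psi_e$. By (7) and (12), this gives a diagonal block of relative derivatives of modulus at least $G$.

On the slack side, apply Lemma 8 to $2r$ new rows, and vary $b_l$ for the $h/2$ rows it selects. The relative derivatives are $u_{e,l}/f_e$. Since $\omega_e\le1$, we have $1/|f_e|\ge c_e$. So the block has determinant at least $G^{h/2}$ in modulus.

In both cases earlier members are unaffected, because only new rows move. The test fires, which is excluded. The greedy selection therefore stops earlier. The union $P$ of the selected hulls has at most $\lambda$ rows, and every member has fewer than $2rh$ core rows outside $P$.

*Step 2: two kinds of labels.* For distinct members $W,W'$, the set

$$Z(W,W'):=(P\cap\operatorname{core}W)\setminus\operatorname{hull}W'$$

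has more than $8rh-3\cdot2rh=2rh$ rows.

Depending on the side, one of the sets $Z(W,W')$, $Z(W',W)$ lies inside all $S_e$ of the group of $W$ and outside all $S_{e'}$ of the group of $W'$. Choose in it a row $i$ that is not weak for $W$. Then

$$|\eta_{e,i}|\ge\omega_e\ \text{ on the group of }W,\qquad \eta_{e',i}=0\ \text{ on the group of }W'. \tag{13}$$

The other set lies outside all $S_e$ and inside all $S_{e'}\setminus\{j_{e'}\}$. By Lemma 8 it contains a set $B$ of $h/2$ rows such that

$$\begin{gathered}|\det(\hat u_{e,l})_{l\in B}|\ge G^{h/2}\ \text{ for some } h/2 \text{ steps } e \text{ of the group of }W,\\ u_{e',l}=0\ \text{ for all } l\in B \text{ on the group of }W'.\end{gathered} \tag{14}$$

There are at most $\lambda$ labels $i$ and at most $\lambda^{h/2}$ labels $B$. The conditions on $W$ define their plus parts, and those on $W'$ define their minus parts.

*Step 3: the test.* Suppose the family has at least $2(4\lambda)^r(4\lambda^{h/2})^{2r/h}=\lambda^{O(r)}$ members.

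Apply Lemma 3 to the labels (13) $r$ times, always continuing with the minus part. We obtain rows $i_1,\dots,i_r$ and plus parts $\mathcal F_1,\dots,\mathcal F_r$.

Inside each $\mathcal F_q$, apply Lemma 3 in the same way $2r/h$ times to the labels (14). We obtain sets $B_{q,k}$. From each plus part we take one member $W_{q,k}$, with its $h/2$ steps from (14).

Use the directions $(i_q,l)$ with $l\in B_{q,k}$. By (8), such a direction does not affect the steps of $W_{q',k'}$ if $q'>q$, or if $q'=q$ and $k'>k$. So the relative Jacobian is block triangular. Its diagonal blocks have the entries

$$\pm\frac{\eta_{e,i_q}}{c_ef_e}\,\hat u_{e,l},$$

where the first factor has modulus at least $1$. The determinant is thus at least $G^{r^2}$ in modulus. The test fires, which is excluded. ∎

All bases have distance at most $n\le16r^2$ from each other. Apply Lemma 9 successively for $h=r,r/2,\dots,2$, taking maximal separated families. Each time, the starting bases in a ball of radius $16rh$ are covered by $\lambda^{O(r)}$ balls of half that radius. A ball of radius $16r$ contains $\lambda^{O(r)}$ shallow bases. Hence

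$$\text{at most }\lambda^{O(r\log r)}=K^{O(1)}\text{ bases are starting bases of flat epochs.} \tag{15}$$

### 3.5 The local result

**Proposition 10.** *There is a constant $C_1\ge1$ such that, for every centre $o$ and level $\lambda$, the following statements hold on events determined by the marked points in the window.*

*(a) With probability at least $1-K^{-cr^2}$, every monotone path has at most $K^{C_1}$ vertices with $\|p\|\le\lambda$.*

*(b) With probability at least $1-\lambda^{-cn\log r}$, every monotone path which meets both $\{\|p\|\le\lambda/2\}$ and $\{\|p\|\ge\lambda\}$ has a shallow edge inside $\{\|p\|\le\lambda\}$ with gain at least $G^{-6}$.*

*Proof.* (a) If $n<2r+2$, use Lemmas 4 and 5 alone. Otherwise, by Lemmas 4 and 6, the assumptions of Sections 3.3 and 3.4 hold with the stated probability.

Start at the first vertex with $\|p\|\le\lambda$, and follow the path until the distance $2r$ is reached. All points of this piece share a tight row with its start. So their centres stay within $2\bar\varrho<\lambda$ of the first centre, and they are shallow.

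Repeat this from the next uncovered vertex with $\|p\|\le\lambda$. Each piece has at most $K$ vertices, and all except possibly the last are epochs. Lemma 7 and (15) bound their number by $K^{O(1)}$.

(b) Let the sample be regular. An edge meeting $\{\|p\|\le\lambda\}$ moves the centre by at most $2\bar\varrho$. So the path has a piece inside this ball whose end vertices have centres more than $2\bar\varrho$ apart. Their bases are disjoint.

Put $k=\min(r,\lfloor n/2\rfloor)$, and follow this piece until the distance $2k$ is first reached. Suppose all its gains are below $G^{-6}$. Lemma 2 with weights $1$ gives $k$ steps whose vectors $u_e/f_e$ have $\sigma_k\ge G$ on a set $J$ of $2k$ rows.

Let $\psi$ be a unit vector supported on $J$. On the slack side take $\dot b=\psi$. On the multiplier side take $\dot a_i=-(a_i^Tv)A^T\psi$ for the rows of the $k$ bases. In both cases (7) gives $\dot f_e=\psi^Tu_e$. So the test formed by the $k$ numbers $f_e$ fires.

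Since $rk\ge n/3$, this test has $\lambda^{O(n+rk)}=\lambda^{O(rk)}$ possible descriptions. By Lemma 6 the probability is at most $K^{-\theta k}\le\lambda^{-cn\log r}$. ∎

## 4 Bounds on the Average Number of Steps

We return to the coordinates of Section 2.1.

### 4.1 The upper bound

**A crude estimate.** Apply the first part of Lemma 4 at a level of order $\log^3m$, for all $o\in\mathbb Z^d$ with $\|o\|\le2M$, and also for the reflected problem. Outside an event of probability $\exp(-\log^2m)$, conditions (R0) and (R1) hold in all these windows.

Then $X$ lies between the unit ball and its multiple by $1+o(1)$. In particular its edges have length $o(1)$, and upper parts have $\|p\|\le(1+o(1))M$. Moreover $X$ has at most $m^2$ vertices. We work on this event.

**Counting sequences of windows.** Let $Y\ge r^5$. Consider sequences $o_1,\dots,o_k\in\mathbb Z^d$ with $\|o_1\|\le2M$ and $\sum\|o_{i+1}-o_i\|\le kY$. Their number is at most

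$$(5M)^d\exp(k)\Big(\sum_{\delta\in\mathbb Z^d}\exp(-\|\delta\|/Y)\Big)^k\le5^d\,m\,Y^{2dk}. \tag{16}$$

Windows of level $\lambda$ whose centres are at least $\lambda^2/4$ apart are disjoint, so their events are independent. We use the levels

$$\lambda_0=r^5,\qquad\lambda_{i+1}=\lambda_i^2,$$

with the corresponding $K_i$, $G_i$ and $T_i:=K_i^{C_1}$. Note that $T_{i+1}=T_i^2$.

**The extent of a path.** The centres along an upper part form a connected curve. Take a maximal $\lambda_1$-separated subset of this curve, with $L$ points. These points have a spanning tree with edges of length at most $2\lambda_1$. Hence they have a tour of length at most $4\lambda_1L$.

Round the points to $\mathbb Z^d$. Call a point bad if the event of Proposition 10(b) fails there at level $\lambda_0$. Apply (16) with $k=\lceil L/2\rceil$ and $Y=9\lambda_1$. For large $C_0$ we have $Y^{2d}\lambda_0^{-cn\log r}\le1/4$. So, outside an event of probability $o(m^{-3})$,

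$$\text{for every upper part with }L\ge\log^2m,\text{ fewer than }L/2\text{ points are bad.} \tag{17}$$

Each good point $o$ supplies an edge of its own. By (9), $t$ decreases along this edge by at least $\sqrt{1+4\|o\|^2}\,G_0^{-6}$. On the edge we have $|t|\le(\|o\|+\lambda_0)^2$. So $\operatorname{sgn}(t)\sqrt{|t|}$ decreases by at least $G_0^{-7}$.

This function is monotone along the path and stays in $[-M,M]$. Hence $L\le4G_0^7M$, and the tour has length at most

$$\Lambda:=G_0^8M.$$

**Rare delays.** For $i\ge2$, call a vertex of the upper part *$i$-heavy* if more than $T_i$ of its vertices have centres within $\lambda_i/2$ of its own centre. The event of Proposition 10(a) then fails at level $\lambda_i$ at the rounded centre.

Put $k=\lceil\Lambda/T_i^3\rceil$. Suppose there are $k$ such vertices with mutual distances at least $\lambda_{i+1}/2$. Each is within $\lambda_1$ of the tour. So, in a suitable order, their rounded centres are counted by (16) with $Y=2T_i^3$.

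Since $r^2\ge C_0n$, a sufficiently large $C_0$ gives

$$Y^{2d}K_i^{-cr^2}\le T_i^{-30D}.$$

Also $T_i^{3k}\ge kT_i^3\ge M$. The probability of the supposed event is therefore at most $5^dm\,M^{-10D}=5^dm^{-9}$.

We apply this for all $i$ up to the first one with $T_i^3>\Lambda$. These levels are below $M^{1/10}$, and there are fewer than $\log m$ of them. At the last level $k=1$, so no vertex is heavy there.

Among the vertices that are $i$-heavy but not $(i+1)$-heavy, a maximal $\lambda_{i+1}/2$-separated set has at most $\Lambda/T_i^3$ members. So there are at most $T_{i+1}\Lambda/T_i^3=\Lambda/T_i$ such vertices. The vertices that are not $2$-heavy number at most $LT_2$.

Adding up, and doing the same for the reflected problem, we obtain

$$H\le2(LT_2+\Lambda)\le K_0^{O(1)}M$$

outside an event of probability $o(m^{-3})$. Here $K_0=r^{5r\log r}\le\exp(C\sqrt n\log^2n)$, where $C$ now absorbs $C_0$.

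Finally we return to exactly $m$ constraints. The bound then fails with probability $o(m^{-5/2})$. The bound $H\le m^2$ fails with probability at most $3\sqrt m\exp(-\log^2m)$, and $H\le m^n$ always holds. The exceptional events thus contribute $o(1)$ to the expectation, which proves (2).

Statement (17) also gives a lower bound for every variant. If $x_0$ is independent of $v$, then $v^Tx_0\le0$ with probability $1/2$. In that case the upper part of the path runs from $\|p\|=(1+o(1))M$ to $\|p\|=o(M)$. So $L\ge M/(4\lambda_1)$, and the path has at least $L/2$ edges. We have proved our first main result.

**Theorem 1.** *Let $z>-1$, $n\ge3$ and $m\ge m_0(n,z)$. For every variant and every Phase I,*

$$E_{m,n}[s^{var}]\le E_{m,n}[H]\le\exp(C\sqrt n\log^2n)\;m^{\frac1{n+1+2z}}.$$

*If Phase I works independently of $v$, then also $E_{m,n}[s^{var}]\ge c\,n^{-5}m^{1/(n+1+2z)}$. The constants $c,C$ depend only on $z$.*

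### 4.2 A variant that attains the bound

Let $n$ be large. Take $o$ with $M/2\le\|o\|\le M$, and put $\nu=o/\|o\|$. Translate by $-o$ and scale lengths by $\chi(o)$.

On bounded sets, the data then converge in total variation, uniformly in $o$, to the stationary Poisson process with intensity $const.\,\tau^z$ in which $U(p,\varrho)$ has measure $\varrho^D$. The normalized objective converges to minimizing $\nu^Tp$. We first prove two facts about this stationary process.

**Lemma 11.** *Let $n^{1/4}\le j\le\sqrt n$. There is an event of probability at least $\exp(-O(j^3+n\log n))$, determined by the points in $U(0,2)$, on which the polyhedron has a path with the following properties. It has $2^j-1$ edges. Its vertices have $\|p\|\le1$ and $\varrho\le2$. Along each edge, $\nu^Tp$ decreases by at least a positive number depending only on $n$.*

*Proof.* We first construct a face of dimension $j$. Put $\varepsilon=n^{-10}$. Choose a point with $\|\xi_0\|\le\varepsilon$ and $1\le\tau_0\le1+\varepsilon$. Choose $d-j$ further points with

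$$\tau_0\le\|\xi_i-\xi_0\|^2+\tau_i\le\tau_0+\varepsilon.$$

The set of these $(n-j)$-tuples has intensity measure at least $n^{-O(n)}$.

Under the normalized measure, given the first point, the vectors $\xi_i-\xi_0$ are independent and rotation-symmetric. Except with exponentially small probability, they have length at least $1/2$. Let $E$ be their span. With probability at least $1/2$, both of the following hold:

- each vector has distance at least $n^{-2}/2$ from the span of the others, so their smallest singular value is at least $n^{-3}$;
- the projection of $\nu$ onto $E^\perp$ has length at least $1/n$.

We keep only such tuples. The point with centre $p^*\in\xi_0+E$ at which all $n-j$ constraints are tight is determined by

$$2(\xi_i-\xi_0)^T(p^*-\xi_0)=\|\xi_i-\xi_0\|^2+\tau_i-\tau_0\in[0,\varepsilon].$$

So $\|p^*\|\le n^{-6}$, and its radius satisfies $1\le\varrho_*^2\le1+2\varepsilon$.

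The same constraints are tight at the centres $p^*+q$, $q\in E^\perp$, with squared radius $\varrho_*^2+\|q\|^2$. There a further point $(\xi,\tau)$ has the slack $g-2\zeta^Tq$. Here $g=\|\xi-p^*\|^2+\tau-\varrho_*^2$, and $\zeta$ is the projection of $\xi-p^*$ onto $E^\perp$.

The intensity of $(g,\zeta)$ is

$$c'\,(\varrho_*^2+g-\|\zeta\|^2)_+^{z+(d-j)/2}.$$

A cap of radius $1$ has measure $1$, and a unit ball has volume below $6$ in every dimension. Hence $c'\ge1/6$, and the intensity is at least $1/12$ for $|g|,\|\zeta\|\le n^{-2}$.

Next we cut a cube out of this face. Put $\delta=4^{-j}$. Write $q=\delta\kappa$ in an orthonormal basis of $E^\perp$ whose last vector points along the projection of $-\nu$. The Klee–Minty cube

$$\kappa_{i-1}/3\le\kappa_i\le1-\kappa_{i-1}/3\qquad(i=1,\dots,j;\ \kappa_0=0)$$

has a path through all $2^j$ vertices along which $\kappa_j$ increases [13]. Each edge of this path gains at least $3^{-j}$. The nonbasic slacks are at least $1/3$, and the inverses of the basis matrices have row-sum norm at most $3/2$.

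Changing all coefficients by at most $\delta$ therefore moves the vertices by $O(j\delta)$ in each coordinate. This preserves the path and at least half of each gain.

For each of the $2j$ inequalities, require a point for which $g/\delta^2$ and $2\zeta/\delta$ agree with its coefficients up to $\delta$. Each requirement has intensity measure at least $\delta^{3(j+1)}/12=\exp(-O(j^2))$.

Finally, require that $U(0,1+1/n)$ contains exactly the $n+j$ chosen points. This cap has measure $O(1)$. It contains the caps of all vertices of the cube, so these vertices are feasible. The probability is at least

$$\exp(-O(1))\;n^{-O(n)}\exp(-O(j^3))/(n+j)!.\qquad∎$$

To reach such cubes we have to steer the path. By LP duality, a vertex $\Delta$ minimizes $t-2w^Tp$ exactly when $w$ belongs to its *simplex* $\operatorname{conv}(\xi_i\mid i\in\Delta)$. In the stationary model these simplices tile $\mathbb R^d$. They form the $\beta$-Delaunay tessellation of [12], with $\beta=z$.

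Call $w$ *deep* if the ball of radius $n^{-4}$ around $w$ lies in the simplex of a vertex with $\varrho\le2$. This depends only on the points with $\|\xi-w\|\le4$ and $\tau\le4$.

**Lemma 12.** *A given point is deep with probability at least $1/2$.*

*Proof.* Apply the Mecke formula to the simplex containing $w$, and replace the variables $\tau_i$ by $(p,\varrho)$, as in [12]. The Jacobian is proportional to $\varrho$ times the volume of the simplex. Integration over $p$ gives a second factor of the volume. So the radius and the vectors $\xi_i-p$ have joint density proportional to

$$\varrho\exp(-\varrho^D)\,\operatorname{vol}(\operatorname{conv}(\xi_i))^2\prod_{i=1}^n(\varrho^2-\|\xi_i-p\|^2)_+^z,$$

and the position of $w$ in the simplex is uniform. Scaling shows that $\varrho^D$ has the Gamma distribution with shape $n$. Thus $1\le\varrho\le2$ with probability tending to $1$ as $n\to\infty$.

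Under the density proportional to $(\varrho^2-\|\xi\|^2)^z_+$, every coordinate has variance $\varrho^2/D$. Given the other vertices of the simplex, the law of one vertex is this density weighted by its squared height over the opposite facet. So this height is below $n^{-3/2}\varrho$ with probability at most $Dn^{-3}$.

If all $n$ heights are at least $n^{-3/2}$, the inradius is at least $n^{-5/2}$. Then at most a fraction $d\,n^{-4}n^{5/2}$ of the simplex lies within $n^{-4}$ of its boundary. ∎

**Good blocks.** Put

$$\ell_1=n^{C}\exp(Cj^3/n),\qquad\ell=n^7\ell_1,$$

with $C$ large. We call the ball of radius $\ell$ a *good block* if it has two properties.

1. The event of Lemma 11 occurs for some translate by at most $\ell_1$.
2. Every segment in the ball which is parallel to $\nu$ and has length $n^2$ passes within $n^{-4}/4$ of a deep point.

For property 1 there are at least $(\ell_1/5)^d$ independent translates. So it holds with probability at least $0.9$.

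For property 2 it suffices to check a net of $(12n^4\ell)^d=\exp(O(n^{3/2}))$ segments. Each contains at least $n^2/10$ points that are deep independently of each other. By Lemma 12, property 2 also holds with probability at least $0.9$.

Hence for large $m$, the block around $o$ in the actual process is good with probability at least $2/3$. The path of Lemma 11 is then monotone for the actual objective.

Take a net of $O(M)^d$ rays from the origin with angular mesh $1/M$. On each ray place $cM/\ell$ blocks between the radii $M/2$ and $3M/4$, spaced far enough apart to be independent. With probability $1-\exp(-cM/\ell)$, at least half of the blocks on every ray are good. This probability still tends to $1$ for exactly $m$ constraints.

**Steering.** We keep a vertex together with a point $w$ of its simplex. Two moves are allowed.

- We may move $w$ inside the simplex. This needs no pivot step.
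- We may move $w$ straight towards the origin of the chart, to an interior point of another simplex.

The second move is a parametric Simplex-Path, and it is monotone. Indeed, suppose $(p,t)$ is optimal for $w$ and $(p',t')$ is optimal for $\vartheta w$, where $0<\vartheta<1$. Then

$$t'-t\le2\vartheta\,w^T(p'-p)\le\vartheta\,(t'-t),$$

so $t'\le t$.

Inside a block, radial directions differ from $\nu$ by $o(1)$. In a good block, each radial move of length $n^2$ therefore offers a place where $w$ can be displaced by any vector of length at most $n^{-4}/3$. So we can change to any other ray at distance at most $2\ell_1$ while advancing by at most $9n^6\ell_1\le\ell/4$.

Suppose our ray passes the centre of a good block at distance $O(1)$. Starting at distance $\ell/2$ before the centre, we change to a ray through the interior of the simplex of the first vertex of the cube. We follow this ray to that vertex and traverse the $2^j-1$ edges. We then take $w$ in the simplex of the last vertex, and return to our original ray before leaving the block. A bad block is simply crossed along the ray.

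Now let $v^Tx_0\le0$. Since edges have length $o(1)$, every monotone path from $x_0$ to the optimum has a vertex with $0.8M\le\|p\|\le0.9M$. Start steering there. The resulting ray stays within distance $1$ of a ray of the net. So we collect at least

$$c\,\frac{2^j}{\ell}\,M\ \ge\ \exp\big(cj-Cj^3/n-C\log n\big)\,M$$

steps. Choosing $j=\lfloor c_1\sqrt n\rfloor$ with a small constant $c_1$ gives our second main result.

**Theorem 2.** *Let $z>-1$ and $n\ge n_0(z)$. With probability tending to $1$ as $m\to\infty$, every vertex $x_0$ with $v^Tx_0\le0$ starts a monotone path of length at least $3\exp(c\sqrt n)\,m^{1/(n+1+2z)}$.*

*Consequently, for every Phase I that works independently of $v$, and for all $m\ge m_0(n,z)$,*

$$\exp(c\sqrt n)\ \le\ \frac{E_{m,n}[s^{\max}]}{m^{1/(n+1+2z)}}\ \le\ \exp(C\sqrt n\log^2n).$$

*The constants $c,C$ depend only on $z$.*

### 4.3 Concluding Remarks

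For the $z$-distributions and $m\to\infty$, the question of representativity has a two-sided answer. The exponent of $m$ is common to all variants, including those for which no description of the Simplex-Path is available. The dependence on $n$ can be superpolynomial, and its largest possible order is $\exp(n^{1/2+o(1)})$. A polynomial average bound for a classical rule would therefore have to use that rule's choice of edges.

Theorem 2 uses a variant that searches for rare faces. It gives no lower bound for a classical rule, nor for rules with polynomial effort per step.

Our estimates are asymptotic in $m$, and we have not quantified $m_0$. The uniform distribution on the sphere, which is the limit $z\to-1$, is not covered, because Section 3 varies the coordinates $\tau_i$. It would be interesting to include that case and to remove the factor $\log^2n$.
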